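# Balancing Task Difficulty for All Convex Transformations at Once via Adaptive Sampling and Task Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

Balanced Multi-Task Learning (BMTL) minimizes a sum of transformed task losses, and the user has to choose the convex increasing transformation. We study how many examples are needed to avoid this choice. There are $m$ tasks that can be sampled on demand, the loss class is bounded with pseudo-dimension $d$, and accuracy $\varepsilon$ means matching the best model after every task risk is lowered by $\varepsilon$.

If each task may be routed to one of $O(\ln m\ln(1/\varepsilon))$ learned models, then $O((d+m)\ln m/\varepsilon^2)$ examples give a single deterministic solution that is $\varepsilon$-optimal for every convex increasing transformation. This is optimal up to a constant when $d\ge m$ is large and $\varepsilon=O(1/\ln m)$. Convexity matters: for $d\ge m$, allowing easy tasks to weigh $\Gamma$ times more than hard ones multiplies the cost by $\min\{\Gamma,m\}$, up to logarithms.

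If all tasks must share one mixture of models, the family of transformations becomes decisive. One sample of size $\tilde O((d+m)/\varepsilon^2)$ serves the exponential transformation at all temperatures. Polynomials with $q+1$ nonnegative terms require $\Omega_q(d\min\{m,\varepsilon^{-q/2}\}/\varepsilon^2)$ examples when $d\ge C\ln m$. All results concern sample size rather than running time.

## 1 Introduction

Multi-task learning (Caruana, 1997) trains related tasks together so that they can share data. Since some tasks are harder than others, a learner also needs a rule for trading one task against another. Liang and Zhang (2020) proposed the BMTL framework, which applies a transformation $h$ to each task loss before summing. They require $h$ and $h'$ to be increasing, so that harder tasks get more weight. They use $h(z)=\exp\{z/T\}$ and leave polynomials with nonnegative coefficients for later study.

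This leaves three questions. Must $h$ be chosen at all? Is there a statistical reason to favor hard tasks? Is the exponential function special?

Existing theory, reviewed in the next section, covers two extremes. If the criterion is fixed to be the worst task risk, adaptive sampling needs only $\tilde O((d+m)/\varepsilon^2)$ examples (Zhang et al., 2024). If the criterion is left open, uniform convergence on each task uses about $dm/\varepsilon^2$ examples, which is the cost of learning the tasks separately.

In this paper, we answer the three questions for bounded losses and on-demand sampling.

- When tasks may be routed to different models, one solution matches the BMTL optimum for all convex increasing $h$. For $d\ge m$ and small $\varepsilon$, its optimal cost is that of $\Theta(\ln m)$ single tasks.
- Favoring hard tasks is what makes this possible. At low temperature, the easy-first rule of curriculum learning costs as much as $m$ single tasks, even when the rule is known in advance.
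- When all tasks share one mixture of models, the temperature $T$ can be chosen after sampling at a polylogarithmic price. Choosing a polynomial after sampling has a polynomial price, already with two terms.

## 2 Preliminaries

There are $m\ge2$ tasks with unknown distributions $\mu_1,\ldots,\mu_m$, a model class $\Theta$, and a known loss $\ell(\theta,z)\in[0,1]$. An example $z$ may contain its task index, so $\theta$ may have both shared and task-specific parameters. The class $\{\ell(\theta,\cdot)\}$ has pseudo-dimension at most $d$. To avoid measurability questions we take $\Theta$ to be finite, but no bound depends on its size.

The risk of task $i$ is $R_i(\theta)=\mathbb E_{z\sim\mu_i}\ell(\theta,z)$. We write $R(\theta)$ for the vector of risks and $\hat R(\theta)$ for its empirical version. Both extend linearly to distributions $\pi$ on $\Theta$.

The learner chooses adaptively which task supplies each example. We consider two kinds of solutions.

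- A **joint** solution is one distribution $\pi$ on $\Theta$, with risks $y_i=R_i(\pi)$.
- A **routed** solution gives each task its own distribution $\pi_i$, with risks $y_i=R_i(\pi_i)$. Our routed learners assign one model to each task and need no randomization.

For a nondecreasing $h$, a solution is **$(h,\varepsilon)$-optimal** if

$$\sum_{i=1}^m h(y_i-\varepsilon)\le\min_{\theta\in\Theta}\sum_{i=1}^m h(R_i(\theta)).\tag{1}$$

This measures error in units of risk and does not change when $h$ is rescaled. Polynomials are continued by the value $h(0)$ on negative arguments. A learner **serves** a family $\mathcal H$ if, from one dataset, it outputs a solution for each $h\in\mathcal H$, and with probability at least $1-\delta$ all of them satisfy (1).

Throughout, $\varepsilon,\delta\in(0,1/2)$, the letters $c,C$ denote positive constants, and $\tilde O$ hides powers of $\ln(dm/(\varepsilon\delta))$.

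### 2.1 The Transformation Approach

BMTL minimizes $\sum_i h(\hat R_i(\theta))$, where we absorb any constraint on the parameters into $\Theta$. The exponential choice is equivalent to minimizing the soft maximum

$$S_T(x)=T\ln\Big(\frac1m\sum_{i=1}^m e^{x_i/T}\Big),$$

which also underlies tilted risk minimization (Li et al., 2021). Its limits $S_0$ and $S_\infty$ are the maximum and the average. The self-paced rule of Murugesan and Carbonell (2017) uses weights proportional to $e^{-x_i/T}$ and corresponds to the concave function $h(z)=-e^{-z/T}$.

The generalization bound of Liang and Zhang concerns one temperature. It contains a factor $e^{1/T}$, and for linear models its complexity term does not decrease with the number of examples per task.

### 2.2 The Multi-Distribution Approach

Haghtalab et al. (2022) studied joint solutions for $S_0$ with on-demand sampling. For VC classes, Zhang et al. (2024) proved the near-optimal bound $\tilde O((d+m)/\varepsilon^2)$, and Peng (2024) obtained it up to a subpolynomial factor. Haghtalab et al. (2025) reduced the number of sampling rounds to $\tilde O(\sqrt m)$. In these works the sampling is directed by one criterion fixed in advance.

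### 2.3 The Personalized Approach

Blum et al. (2017) allow each task its own classifier. Their algorithm learns on the remaining tasks, tests each of them, and removes those that are solved. Our routed learner follows this halving pattern. Their test relies on a classifier that is perfect on all tasks. Hanashiro et al. (2026) use halving under bounded label noise. We make no assumption on the noise, so there is no known risk level at which a task counts as solved.

### 2.4 The Multi-Objective Approach

Súkeník and Lampert (2022) derive guarantees for all scalarizations from uniform convergence on each objective. In optimization, Goel and Meyerson (2006) and Gupta et al. (2025) study solutions and portfolios that approximate many symmetric objectives when the costs are known. Omnipredictors (Gopalan et al., 2022) handle many losses on individual examples, whereas $h$ acts on the expected loss of a whole task.

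## 3 Balancing for All Transformations

In this section, we explain what the existing bounds miss and then present our learners. Proofs are given in the appendix.

### 3.1 Analysis on Existing Studies

Different transformations emphasize different tasks. Running a multi-distribution learner for each $h$ therefore multiplies its cost, while sampling all tasks equally pays for $d$ on each of them.

Two observations avoid both costs. First, $O((d+n)/\varepsilon^2)$ examples spread over $n$ tasks estimate every risk vector to within $\varepsilon$ on an average task. Second, every convex increasing $h$ is, up to a constant, a positive combination of hinges $(z-a)_+$. If half of the $n$ tasks lie well above $a$, the shift by $\varepsilon$ in (1) pays for this average error. Otherwise the easier half does not contribute to the hinge and can be set aside. The learner can take the same action in both cases, so it does not need to know $a$.

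### 3.2 The Halving Framework

Let $\operatorname{top}_k(x)$ be the sum of the $k$ largest entries of $x$. The learner keeps a set $A$ of active tasks, initially all tasks, and a library $\mathcal L$, initially one arbitrary model. While $n=|A|>0$, it performs the following round.

1. **Train.** Draw $O((d+n+\ln(m/\delta))/\varepsilon^2)$ examples, split evenly over $A$. For $k=1,\ldots,n$, find a candidate $\theta_k$ minimizing $\operatorname{top}_k$ of the training losses on $A$.
2. **Validate.** With $O(\ln(m/\delta)/\varepsilon^2)$ fresh examples per active task, estimate the risks of all candidates and library models.
3. **Store.** Add to $\mathcal L$ the $O(\ln(1/\varepsilon))$ candidates selected by Lemma 2 from these estimates.
4. **Retire.** Score each active task by its smallest estimated risk over $\mathcal L$. Remove the $\lceil n/2\rceil$ tasks with the lowest scores from $A$, and route each to the model attaining its score.

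**Theorem 1.** *The halving learner uses $\lfloor\log_2m\rfloor+1$ rounds, a library of $O(\ln m\ln(1/\varepsilon))$ models, and*

$$O\!\left(\frac{d\ln m+m\ln(m/\delta)}{\varepsilon^2}\right)$$

*examples. With probability at least $1-\delta$, its single routed solution is $(h,\varepsilon)$-optimal for every convex nondecreasing $h$.*

**Remark 1.** No derivative or temperature of $h$ enters the bound. Taking the hinge at the $k$th largest entry of $R(\theta)$ gives

$$\operatorname{top}_k(y)\le\operatorname{top}_k(R(\theta))+k\varepsilon\qquad\text{for all }k\text{ and }\theta.$$

By weak majorization, the guarantee extends to every symmetric, convex, nondecreasing function of the risks. In particular, the same solution is within $\varepsilon$ of the best average risk, the best worst-task risk, and the best conditional value at risk at every level. These optima may belong to different models.

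### 3.3 Transformations That Favor Easy Tasks

For $\Gamma\ge1$, let $\mathcal H_\Gamma$ consist of the integrals $h$ of functions $h'\ge0$ satisfying

$$h'(a)\le\Gamma h'(b)\qquad\text{whenever }a\le b.$$

Thus an easier task gets at most $\Gamma$ times the weight of a harder one, and $\mathcal H_1$ is the convex class. This scale of classes was introduced for utility functions by Müller et al. (2017).

**Theorem 2.** *For each $\Gamma\ge1$, there is a learner that uses $\tilde O(\min\{\Gamma,m\}(d+m)/\varepsilon^2)$ examples and, with probability at least $1-\delta$, returns one routed solution that is $(h,\varepsilon)$-optimal for all $h\in\mathcal H_\Gamma$.*

### 3.4 Joint Solutions for All Temperatures

A joint solution must in general depend on $T$. The next theorem shows that the data need not.

**Theorem 3.** *There is a learner that uses $\tilde O((d+m)/\varepsilon^2)$ examples and outputs distributions $\pi_T$ on $\Theta$ such that, with probability at least $1-\delta$,*

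$$S_T(R(\pi_T))\le\min_\pi S_T(R(\pi))+\varepsilon\qquad\text{for all }T\in[0,\infty].$$

**Remark 2.** The proof uses a property of the exponential function. As $T$ doubles, the optimal task weights travel a total $\ell_1$ distance of at most $\sqrt{\ln m}$, whatever the model class is. One accurate sample can therefore be shared along the path, and each temperature needs only a less accurate sample of its own.

### 3.5 Relation to Existing Studies

At $T=0$, Theorem 3 recovers the rate of Zhang et al. (2024) up to logarithms, and it extends that rate to the whole path from the maximum to the average. Their algorithm is oracle-efficient, which we do not claim for ours.

Theorem 1 extends the personalized guarantee of Blum et al. (2017) from the realizable case to arbitrary distributions and all convex transformations. Compared with uniform convergence on each task, it replaces $dm$ by $(d+m)\ln m$.

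## 4 Lower Bounds

In this section $\delta=1/4$, and a learner must succeed on every problem of pseudo-dimension at most $d$.

**Theorem 4.** *Let $d\ge C\ln m$ and $\varepsilon\le c$. A routed learner needs at least*

- *(a) $c\,d\min\{\ln m,1/\varepsilon\}/\varepsilon^2$ examples to serve $\mathcal H_1$;*
- *(b) $c\,d\min\{\Gamma,m\}/\varepsilon^2$ examples to serve one known $h\in\mathcal H_\Gamma$, which depends only on $\Gamma$ and $\varepsilon$;*
- *(c) $c\,dm/(\varepsilon+T\ln m)^2$ examples to serve $h(z)=-e^{-z/T}$, if $\varepsilon+T\ln m\le c$;*
- *(d) $c\,dm/(\varepsilon+T\ln m)^2$ examples to serve $h(z)=e^{z/T}$, if $\varepsilon+T\ln m\le c$ and the sample sizes are fixed before seeing data.*

For $d\ge m$, part (a) matches Theorem 1 when $\varepsilon=O(1/\ln m)$, and part (b) matches Theorem 2 up to logarithms. At low temperature, parts (c) and (d) show that the saving needs both the hard-first rule and adaptive sampling.

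**Theorem 5.** *For each integer $q\ge1$ there is $c_q>0$ such that the following holds for $m\ge1/c_q$, $\varepsilon\le c_q$ and $d\ge C\ln m$. A learner with joint solutions that serves all polynomials with nonnegative coefficients and at most $q+1$ terms, of unrestricted degree, needs at least*

$$c_q\,\frac{d\,\min\{m,\varepsilon^{-q/2}\}}{\varepsilon^2}$$

*examples.*

**Remark 3.** Any one such polynomial can be served with $\tilde O((d+m)/\varepsilon^2)$ examples by Lemma 4. The extra cost comes from choosing it after sampling. With two terms and $m\ge\varepsilon^{-1/2}$, the bound is of order $d/\varepsilon^{5/2}$. When $\varepsilon\le m^{-2/q}$, it is of order $dm/\varepsilon^2$, so uniform convergence on each task is already optimal.

## 5 Conclusion

For bounded losses and on-demand sampling, a small routed library removes the need to choose a convex transformation. Favoring easy tasks has a statistical price that favoring hard tasks does not. For joint solutions, the exponential family can be tuned after sampling almost for free, while polynomials cannot.

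We have not addressed running time or predictors outside distributions on $\Theta$. The exact logarithmic factor in Theorem 1 for $d<m$ and the exact rate in Theorem 5 for $\varepsilon>m^{-2/q}$ remain open.

## Appendix

We write $x^\downarrow$ for $x$ sorted in decreasing order, and $\wedge,\vee$ for the coordinatewise minimum and maximum. Sorting preserves the coordinatewise order and is 1-Lipschitz in $\ell_2$.

### Lemma 1 and Its Proof

**Lemma 1.** *Fix a set $A$ of tasks and sample sizes $n_i\ge1$. With probability at least $1-\delta$, every distribution $\pi$ on $\Theta$ satisfies*

$$\sum_{i\in A}n_i\big(\hat R_i(\pi)-R_i(\pi)\big)^2\le D,\tag{2}$$

*where $D=C(d+|A|+\ln(1/\delta))$.*

**Proof.** For a unit vector $v\in\mathbb R^A$, let

$$X_v=\max_\theta\sum_{i\in A}\sum_{j=1}^{n_i}\frac{v_i}{\sqrt{n_i}}\big(\ell(\theta,z_{ij})-R_i(\theta)\big).$$

The squared coefficients sum to one, so they define a probability measure $Q$ on the sample. By Haussler (1995), for every $Q$ the loss class has $L_2(Q)$ covering number at most $e(d+1)(2e/r^2)^d$ at radius $r\le 1$. Symmetrization and Dudley's entropy integral give $\mathbb EX_v\le C\sqrt d$. McDiarmid's inequality gives $P(X_v>\mathbb EX_v+s)\le e^{-2s^2}$.

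Take a union bound over a $1/2$-net of the unit sphere with at most $5^{|A|}$ points. The norm of a vector is at most twice its largest inner product with the net. This proves (2) for single models, and convexity extends it to distributions. $\Box$

### Lemma 2 and Its Proof

**Lemma 2.** *Given $v^1,\ldots,v^n\in[0,1]^n$ and $\eta\in(0,1)$, one can select at most $\lceil\log_2(1/\eta)\rceil$ of these vectors so that their coordinatewise minimum $z$ satisfies*

$$\operatorname{top}_k(z)\le\operatorname{top}_k(v^k)+\eta n\qquad\text{for all }k.$$

*The minimum of an empty selection is the all-ones vector.*

**Proof.** Start with the all-ones vector $z$. Call $\operatorname{top}_k(z)-\operatorname{top}_k(v^k)$ the deficit at $k$, and let $\Delta\le n$ be the largest deficit. If $\Delta>\eta n$, take the smallest $k$ with deficit above $\Delta/2$ and replace $z$ by $z'=z\wedge v^k$.

Since $z'^\downarrow\le z^\downarrow$, the improvement $\operatorname{top}_l(z)-\operatorname{top}_l(z')$ is nonnegative and nondecreasing in $l$. It exceeds $\Delta/2$ at $l=k$, and hence at every $l\ge k$. The deficits at $l<k$ were already at most $\Delta/2$. So each selection halves $\Delta$. $\Box$

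### Lemma 3 and Its Proof

Call a Lipschitz function $\varphi$ a **$\Gamma$-hinge** if, for some $a$, it vanishes on $(-\infty,a]$ and has slope in $[1/\Gamma,1]$ almost everywhere on $(a,\infty)$. In a given round, let $u_i=\min_{\theta\in\mathcal L}R_i(\theta)$ at the time of Step 4.

**Lemma 3.** *Consider any procedure that enlarges the library and then performs Step 4 in each round. Suppose that in every round the estimates used in Step 4 are accurate to $\eta\le\varepsilon/20$, and that*

$$\sum_{i\in A}\varphi(u_i-\varepsilon/4)\le\sum_{i\in A}\varphi(R_i(\theta))+\frac{n\varepsilon}{4\Gamma}\tag{3}$$

*for all $\Gamma$-hinges $\varphi$ and all $\theta$. Then the final solution is $(h,\varepsilon)$-optimal for all $h\in\mathcal H_\Gamma$.*

**Proof.** Fix a $\Gamma$-hinge $\varphi$ with threshold $a$. If all $y_i\le a+\varepsilon$, then (1) holds because $\varphi\ge0$. Otherwise, consider the first round that retires a task $i$ with $y_i>a+\varepsilon$. Tasks retired earlier contribute zero to the left side of (1).

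Task $i$ has score above $a+\varepsilon-\eta$, and so does every task that survives this round. Hence more than $n/2$ tasks $j\in A$ have $u_j>a+\varepsilon-2\eta>a+3\varepsilon/4$. For each of them,

$$\varphi(u_j-3\varepsilon/4)\le\varphi(u_j-\varepsilon/4)-\frac{\varepsilon}{2\Gamma}.$$

The library only grows, so every $j\in A$ ends with $y_j\le u_j+2\eta\le u_j+\varepsilon/4$. By (3),

$$\sum_{j=1}^m\varphi(y_j-\varepsilon)\le\sum_{j\in A}\varphi(u_j-\varepsilon/4)-\frac{n\varepsilon}{4\Gamma}\le\sum_{j=1}^m\varphi(R_j(\theta)).$$

Now let $h\in\mathcal H_\Gamma$. For $z\ge-1$, put $g(z)=\sup_{-1\le a\le z}h'(a)$. Then $g$ is nondecreasing and $g/\Gamma\le h'\le g$. For $s>0$, define

$$\varphi_s(z)=\int_{-1}^z\mathbf 1\{g(t)>s\}\frac{h'(t)}{g(t)}\,dt,$$

continued by zero below $-1$. Each $\varphi_s$ is a $\Gamma$-hinge or identically zero, and $h(z)-h(-1)=\int_0^\infty\varphi_s(z)\,ds$ for $z\ge-1$. Integrating the previous inequality over $s$ proves (1). $\Box$

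### Proof for Theorem 1

**Proof.** Let $\eta=\varepsilon/20$, and restrict all vectors to the active set. Apply Lemma 1 and Hoeffding's inequality conditionally on the past. At most $2m+1$ models are ever validated. Thus, with probability at least $1-\delta$, in every round

$$\|\hat R(\theta)-R(\theta)\|_2\le\eta\sqrt n\qquad\text{for all }\theta,$$

and all validation errors are at most $\eta$.

The training errors have $\ell_1$ norm at most $\eta n$, so $\operatorname{top}_k(R(\theta_k))\le\operatorname{top}_k(R(\theta))+2\eta n$ for all $\theta$. Let $v^k$ be the validation vector of $\theta_k$, and let $z$ be given by Lemma 2. Then

$$\operatorname{top}_k(u)\le\operatorname{top}_k(z)+\eta n\le\operatorname{top}_k(v^k)+2\eta n\le\operatorname{top}_k(R(\theta))+5\eta n.$$

Since $\sum_i(x_i-a)_+=\max_{0\le k\le n}(\operatorname{top}_k(x)-ka)$ and $5\eta=\varepsilon/4$, condition (3) holds with $\Gamma=1$. Lemma 3 gives the guarantee.

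Each round replaces $n$ by $\lfloor n/2\rfloor$. There are $\lfloor\log_2m\rfloor+1$ rounds, and their values of $n$ sum to at most $2m$. This gives the stated numbers of examples and models. $\Box$

### Proof for Theorem 2

**Proof.** If $\Gamma>m$, learn each task separately to excess risk $\varepsilon$. Otherwise, we replace Steps 1–3 by a procedure that ensures (3). Define

$$G(z,x)=\|(z^\downarrow-x^\downarrow)_+\|_2.$$

This function is 1-Lipschitz in each argument, and $G(z,x)\le\|(z-x)_+\|_2$.

Choose $\eta\le\varepsilon/20$, with $1/\eta=\tilde O(\sqrt\Gamma/\varepsilon)$, such that

$$(14+6\log_2(1/\eta))\,\eta\le\frac{\varepsilon}{2\sqrt\Gamma}.$$

Put $\rho=\eta\sqrt n$. By Lemma 1, one training sample of size $\tilde O((d+n)/\eta^2)$ gives $\|\hat R(\theta)-R(\theta)\|_2\le\rho$ for all $\theta$. Then run phases $s=0,1,\ldots$ as follows.

- Validate the library on fresh examples to accuracy $\eta$ on each active task. Let $z$ be the vector of smallest estimated risks.
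- While some $\theta$ has $G(z,\hat R(\theta))>6(s+1)\rho$, add it to the library and replace $z$ by $z\wedge\hat R(\theta)$.

Let $L_s$ be the number of additions in phase $s$, and let $z^s$ be its final vector. We stop when $L_s=0$ and use the last validation in Step 4.

Each addition in phase 0 lowers $\|z\|_2^2\le n$ by more than $36\rho^2$. Hence $L_0\le\eta^{-2}$.

We next show that $L_{s+1}\le L_s/4$ when $L_s\ge1$. The vector $z^s$ is a minimum of $L_s+1$ estimated vectors, each with $\ell_2$ error at most $\rho$. The next validation adds error at most $\rho$. So at the start of phase $s+1$,

$$G(z,z^s)\le(\sqrt{L_s+1}+1)\rho\le3\sqrt{L_s}\,\rho.$$

Consider an addition of $\theta$ in phase $s+1$. Write $p=z^\downarrow$, $o=(z^s)^\downarrow$, $x=\hat R(\theta)^\downarrow$ and $v=(p-o\vee x)_+$. Then $(p-x)_+\le v+(o-x)_+$. The addition rule gives $\|(p-x)_+\|_2>6(s+2)\rho$, while the end of phase $s$ gives $\|(o-x)_+\|_2\le6(s+1)\rho$. Therefore $\|v\|_2>6\rho$.

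The new sorted vector is at most $p\wedge x$, and

$$0\le(p\wedge x-o)_+=(p-o)_+-v.$$

So $G(z,z^s)^2$ drops by at least $\|v\|_2^2>36\rho^2$. This proves $L_{s+1}\le L_s/4$.

The procedure therefore stops at some $s\le1+\log_2(1/\eta)$. At that point, for all $\theta$,

$$G(u,R(\theta))\le(6s+8)\rho\le\frac\varepsilon2\sqrt{n/\Gamma}.$$

A $\Gamma$-hinge is nondecreasing and 1-Lipschitz, and $(t-\varepsilon/4)_+\le t_+^2/\varepsilon$. Matching sorted coordinates gives

$$\sum_{i\in A}\varphi(u_i-\varepsilon/4)-\sum_{i\in A}\varphi(R_i(\theta))\le\frac{G(u,R(\theta))^2}{\varepsilon}\le\frac{n\varepsilon}{4\Gamma},$$

which is (3).

The library has $O(\eta^{-2}\ln m)$ models, so each validation uses $\tilde O(n/\eta^2)$ examples. A union bound over rounds and phases, together with Lemma 3, completes the proof. $\Box$

### Lemma 4 and Its Proof

The next lemma converts mean-square error into coordinatewise error by multiplicative weights, in the spirit of Christiano et al. (2011). It reuses examples between iterations, as in Zhang et al. (2024).

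**Lemma 4.** *Let $f$ be continuous and convex on $[0,1]^m$, and let $\Delta\in[\varepsilon,1]$. With $\tilde O((d+m)/\Delta^2)$ new examples, one can find $\bar\pi$ and $\bar x\in[0,1]^m$ such that, with probability at least $1-\delta$,*

$$f(\bar x)\le\min_\pi f(R(\pi)),\qquad R_i(\bar\pi)\le\bar x_i+\Delta\quad\text{for all }i.$$

*If a given side sample with sizes $n_i'$ satisfies (2) with bound $D'$, one can also ensure $\sum_in_i'(R_i(\bar\pi)-\bar x_i)^2\le4D'$.*

**Proof.** Let $\tau=\lceil\ln(4m)/\Delta\rceil$, and give each task a stream of independent examples. By Lemma 1 and a union bound over size vectors, there is $D=\tilde O(d+m)$ such that, with probability at least $1-\delta/2$, inequality (2) holds for all prefixes of lengths $n_i\le200\tau^2D$. Put $B=4\tau^2D/m$.

For $t=1,\ldots,\tau$, use the prefixes of lengths

$$n_{t,i}=\lceil B\exp(\hat M_{t-1,i}+1)\rceil,\qquad\text{where }\hat M_{0,i}=0.$$

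Choose $(\pi_t,x_t)$ to minimize $f(x)$ over pairs $(\pi,x)$ with $x\in[0,1]^m$ and

$$\sum_in_{t,i}(x_i-\hat R_i(\pi))^2\le D.$$

If there is a side sample, impose its analogous constraint as well.

Let $\xi_t=R(\pi_t)-x_t\in[-1,1]^m$. Estimate it by $\hat\xi_t$, using $\lceil\tau\ln(4m\tau/\delta)\rceil$ separate fresh examples per task. Set

$$\hat M_{t,i}=\max_{0\le s\le t}\sum_{r\le s}\hat\xi_{r,i},$$

and define $M_{t,i}$ in the same way from $\xi$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$ we have $|\hat M_{t,i}-M_{t,i}|\le1$ for all $t,i$. We assume both good events; outside them, the learner stops if it reaches its budget.

Let $Z_t=\sum_i\exp(M_{t,i})$. We show by induction that $\sqrt{Z_t}\le(1+t/\tau)\sqrt m$. This holds at $t=0$. If it holds at $t-1$, then $n_{t,i}\le1+4e^2Bm\le200\tau^2D$, so (2) applies. The triangle inequality gives $\sum_in_{t,i}\xi_{t,i}^2\le4D$, and thus

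$$\sum_i\exp(M_{t-1,i})\,\xi_{t,i}^2\le4D/B.$$

Also $M_{t,i}\le M_{t-1,i}+|\xi_{t,i}|$. Using $e^s\le1+2s$ on $[0,1]$ and the Cauchy–Schwarz inequality, we get

$$Z_t\le Z_{t-1}+4\sqrt{Z_{t-1}D/B}\le\big(\sqrt{Z_{t-1}}+\sqrt m/\tau\big)^2.$$

This completes the induction.

Let $\bar\pi$ and $\bar x$ be the averages of the iterates. Then

$$R_i(\bar\pi)-\bar x_i\le M_{\tau,i}/\tau\le\ln(4m)/\tau\le\Delta.$$

Every pair $(\pi,R(\pi))$ is feasible in every iteration, so $f(x_t)\le\min_\pi f(R(\pi))$. Each $\xi_t$ satisfies the side bound by the triangle inequality. Both properties pass to averages by convexity.

The prefixes contain at most $m+4e^2Bm=O(\tau^2D)$ examples, and the fresh batches contain $\tilde O(m\tau^2)$. $\Box$

### Proof for Theorem 3

**Proof.** It suffices to reach accuracy $O(\varepsilon)$. Let $x_T$ minimize $S_T$ over the polytope $\{R(\pi)\}$, and put $V(T)=S_T(x_T)$. Write $w_T(x)=\nabla S_T(x)$ and $w_T^*=w_T(x_T)$. These are probability vectors. Let $E(w)=\sum_iw_i\ln(mw_i)\in[0,\ln m]$. A direct calculation gives

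$$S_T(x)-V(T)=\langle w_T^*,x-x_T\rangle+T\,\mathrm{KL}(w_T^*\|w_T(x)),\tag{4}$$

and the inner product is nonnegative when $x$ is a risk vector.

*The path of weights.* Let $T<T'$, $w=w_T^*$ and $w'=w_{T'}^*$. The two optimality conditions give $\langle w-w',x_T-x_{T'}\rangle\le0$. Up to constant vectors, $x_T=T\ln(mw)$ and $x_{T'}=T'\ln(mw')$. Substituting yields

$$T\,\mathrm{KL}(w'\|w)+T'\,\mathrm{KL}(w\|w')\le(T'-T)(E(w)-E(w')).\tag{5}$$

For $T,T'\in[U,2U]$, Pinsker's inequality bounds the left side below by $U\|w-w'\|_1^2$. Summing along any increasing grid $T_j\in[U,2U]$ and applying the Cauchy–Schwarz inequality gives $\sum_j\|w_{T_{j+1}}^*-w_{T_j}^*\|_1\le\sqrt{\ln m}$. Hence

$$\sum_i\max_jw_{T_j,i}^*\le1+\sqrt{\ln m}.\tag{6}$$

We also use the Hellinger distance $H(w,w')=\|\sqrt w-\sqrt{w'}\|_2$. It satisfies $H^2\le\mathrm{KL}$, and

$$w_i\le2w_i'+2\big(\sqrt{w_i}-\sqrt{w_i'}\big)^2.\tag{7}$$

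*Reduction to one scale.* Let $L=1+\ln m$. Since $S_T(x)=\max_w\{\langle w,x\rangle-TE(w)\}$, the value $S_T(x)$ is nonincreasing and $L$-Lipschitz in $T$. Hoeffding's lemma gives $0\le S_T-S_\infty\le1/(8T)$.

For $T\le\varepsilon$, apply Lemma 4 with $\Delta=\varepsilon$ at $O(L)$ grid points. For $T\ge1/\varepsilon$, use the solution for $T=1/\varepsilon$. The remaining temperatures are covered by $O(\ln(1/\varepsilon))$ intervals $[U,2U]$ with $\varepsilon\le U\le1/\varepsilon$. Fix one, and set $\Delta=\sqrt{\varepsilon U}\in[\varepsilon,\min\{U,1\}]$.

*Coarse pass.* Apply Lemma 4 with accuracy $\Delta$ to $S_{T_j}$ at $O(UL/\Delta)$ grid points with spacing at most $\Delta/L$. Let $\hat w^j=w_{T_j}(\bar x^j)$, where $\bar x^j$ is the returned vector.

We have $S_{T_j}(\bar x^j)\le V(T_j)$, and $\bar x^j$ is at most $\Delta$ below a risk vector in each coordinate. So (4) gives $H^2(w_{T_j}^*,\hat w^j)\le\Delta/U$. Put $W_i=\max_j\hat w_i^j$. By (6) and (7),

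$$\sum_iW_i\le2(1+\sqrt{\ln m})+O(UL/\Delta)\cdot\Delta/U=O(L).$$

*Shared sample.* Draw $n_i'=\lceil4D'W_i/\varepsilon^2\rceil$ fresh examples from task $i$, where $D'=\tilde O(d+m)$ is given by Lemma 1.

*Fine pass.* Apply Lemma 4, with accuracy $\Delta$ and this side sample, at $O(UL/\varepsilon)$ grid points $T$ with spacing at most $\varepsilon/L$. For one output, write $r=R(\bar\pi)$, $\xi=r-\bar x$ and $w=w_T(r)$. Then

$$\xi_i\le\Delta,\qquad\sum_iW_i\xi_i^2\le\varepsilon^2,\qquad S_T(r)\le V(T)+\Delta.$$

Let $T_j$ be the nearest coarse grid point. Equation (4) gives $H^2(w,w_T^*)\le\Delta/U$, and (5) gives $H^2(w_T^*,w_{T_j}^*)\le\Delta/U$. By the triangle inequality, $H^2(w,\hat w^j)\le9\Delta/U$. Then (7) gives $\sum_i(w_i-2W_i)_+\le18\Delta/U$. By convexity and the Cauchy–Schwarz inequality,

$$\begin{aligned}S_T(r)-V(T)&\le S_T(r)-S_T(\bar x)\le\langle w,\xi\rangle\\&\le\sum_i\min\{w_i,2W_i\}|\xi_i|+\frac{18\Delta^2}{U}\le(\sqrt2+18)\varepsilon.\end{aligned}$$

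Rounding a temperature to the fine grid adds $O(\varepsilon)$.

The two passes make $O(UL/\varepsilon)$ calls, each using $\tilde O((d+m)/(\varepsilon U))$ examples. The shared sample has size $\tilde O((d+m)/\varepsilon^2)$. Summing over scales, dividing $\delta$ among all calls and samples, and rescaling $\varepsilon$ completes the proof. $\Box$

### Lemma 5 and Its Proof

Our hard problems use noisy parities and a standard second-moment argument. Let $d'=\lfloor d/2\rfloor\ge30$, and for a key $\kappa\in\{0,1\}^{d'}$ let $\chi_\kappa(x)=(-1)^{\langle\kappa,x\rangle}$.

A task **carries** $\kappa$ with strength $\beta\in[0,1]$ if its examples are pairs $(x,\sigma)$ with $x$ uniform on $\{0,1\}^{d'}$, $\sigma\in\{\pm1\}$ and $\mathbb E[\sigma\mid x]=\beta\chi_\kappa(x)$. Then $\mathbb E[\sigma\chi_{\kappa'}(x)]$ equals $\beta$ for $\kappa'=\kappa$ and zero otherwise. Every class below has at most $m2^{d'}$ models, so its pseudo-dimension is at most $d$ when $d\ge C\ln m$.

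**Lemma 5.** *Suppose that a fixed set $I$ of tasks carries a uniformly random key $\kappa$ with strength $\beta>0$, and that the other tasks do not depend on $\kappa$. Let $P_0$ be the law obtained by setting this strength to zero. Let $N_I$ count the examples drawn from $I$, and put $n_\beta=\lfloor d'/(4\beta^2)\rfloor$. If the learner outputs nonnegative weights $p(\cdot)$ on keys with total at most one, then*

$$P(N_I\le n_\beta,\ p(\kappa)\ge1/2)\le0.01,\qquad P(N_I>n_\beta)\le P_0(N_I>n_\beta)+0.01.$$

**Proof.** Stop the learner when it requests example number $n_\beta+1$ from $I$. The likelihood ratio of the stopped transcript is $\Lambda_\kappa=\prod_j(1+\beta\sigma_j\chi_\kappa(x_j))$, where the product is over examples from $I$.

Orthogonality of parities and optional stopping give $\mathbb E_0[\Lambda_\kappa\Lambda_{\kappa'}]=1$ for $\kappa\ne\kappa'$, and

$$\mathbb E_0[\Lambda_\kappa^2]\le(1+\beta^2)^{n_\beta}\le e^{d'/4}.$$

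The average of $\Lambda_\kappa$ over keys thus has variance at most $2^{-d'}e^{d'/4}<10^{-4}$. This proves the second inequality.

At most two keys have weight at least $1/2$. By the Cauchy–Schwarz inequality, the first probability is at most $(2^{1-d'}e^{d'/4})^{1/2}<0.01$. $\Box$

We use two consequences. Suppose that a learner with budget $N$ succeeds with probability at least $3/4$.

- **Separate keys.** Let $J$ disjoint sets carry independent keys, and suppose success puts weight at least $1/2$ on each key. Conditioning on the other keys shows that each set receives more than $n_\beta$ examples with probability at least $0.74$. Hence $N\ge cJd/\beta^2$.
- **Hidden carriers.** Let $I$ be a uniformly random set of $s$ tasks, and let all other tasks have strength zero. Suppose success implies $p(\kappa)\ge1/2$. Under $P_0$ the transcript is independent of $I$, so $3/4\le0.02+Ns/(mn_\beta)$ by Markov's inequality. Hence $N\ge c(m/s)d/\beta^2$.

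### Proof for Theorem 4

**Proof.** (a) Let $J=\min\{\lfloor1/(16\varepsilon)\rfloor,\lfloor\log_4(3m)\rfloor\}$. Take disjoint groups $I_1,\ldots,I_J$ with $|I_j|=4^{j-1}$, carrying independent keys $\kappa_j$ with strength $32\varepsilon$. Put $b_j=3/4-8\varepsilon j$.

The model $(j,\kappa)$ has loss $b_j-\sigma\chi_\kappa(x)/4$ on $I_j$, loss $b_l$ on each other group $I_l$, and loss zero on the remaining tasks. A task $i\in I_j$ then has risk $y_i=b_j-8\varepsilon p_i$, where $p_i$ is its weight on $(j,\kappa_j)$.

Apply (1) to the hinge at $a=b_j-8\varepsilon$, comparing with the model $(j,\kappa_j)$. With $\bar p$ the average of $p_i$ over $I_j$, we get

$$\sum_{l<j}|I_l|(b_l-a-9\varepsilon)+|I_j|(7-8\bar p)\varepsilon\le\sum_{l<j}|I_l|(b_l-a).$$

Since $\sum_{l<j}|I_l|\le|I_j|/3$, this forces $\bar p\ge1/2$. The bound for separate keys applies.

(b) Let the models be the keys, with loss $1/2-\sigma\chi_\kappa(x)/4$. Hide $s=\lceil m/\Gamma\rceil$ carriers of strength $32\varepsilon$. Let $h$ vanish at $1/2-\varepsilon$, with slope $\Gamma$ to the left and slope $1$ to the right.

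The true key has objective $(m-s)\varepsilon-7\Gamma s\varepsilon\le-6\Gamma s\varepsilon$. The left side of (1) equals $-8\Gamma s\varepsilon\bar p$, where $\bar p$ is the carriers' average weight on the true key. Thus $\bar p\ge3/4$. The bound for hidden carriers applies, with $m/s\ge\min\{\Gamma,m\}/2$.

(c) Put $\gamma=\varepsilon+T\ln m$. Use the class from (b), with one hidden carrier of strength $8\gamma$. Condition (1) implies

$$\sum_ie^{-(y_i-\varepsilon)/T}\ge e^{-(1/2-2\gamma)/T},$$

so $\min_iy_i\le1/2-\gamma$. Only the carrier can have such a risk, and its weight on the true key must be at least $1/2$. The bound for hidden carriers applies.

(d) Use the same class, with one additional example on which every model has loss zero. Let a task with expected sample size at most $N/m$ carry the key with strength $8\gamma$. Let all other tasks return the additional example.

Condition (1) forces the carrier's risk to be at most $1/2-\gamma$, so its weight on the true key is at least $1/2$. Lemma 5 and Markov's inequality give $0.74\le N/(mn_{8\gamma})$. $\Box$

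### Proof for Theorem 5

**Proof.** *The polynomials.* For $l=1,\ldots,q$, put $z_l=l/(4q)$ and $g_l=1+z_l+\cdots+z_l^{q-1}$. For $t\in\mathbb R^q$ near zero, let $P_t$ be the polynomial of degree at most $q$ with

$$P_t(0)=0,\qquad P_t'(z_l+t_l)=g_l-t_l\quad(l=1,\ldots,q).$$

Define $a(t)=1/2-\langle g,t\rangle+\|t\|_2^2/2$, so that

$$a(t')-a(t)+\langle g-t,t'-t\rangle=\|t'-t\|_2^2/2.\tag{8}$$

We have $P_0'(z)=1+z+\cdots+z^{q-1}$. By continuity, there is a cube around zero, depending only on $q$, on which:

- the $q$ nonconstant coefficients of $P_t$ are positive, and $P_t'\le2q$ on $[0,1]$;
- $a(t)\in[0.4,0.6]$ and $z_l+t_l\in[0,0.3]$.

Put $B=60q^2$ and $s=\lfloor m/(2q)\rfloor\ge m/(4q)$. A grid in this cube contains a set $\mathcal T$ of $J$ points such that

$$c_q\min\{m,\varepsilon^{-q/2}\}\le J\le s/(4q),\qquad\|t-t'\|_2^2/2\ge B\varepsilon\quad(t\ne t').$$

*The tasks.* Create $q$ groups of $s$ tasks. For each $t\in\mathcal T$, create one more task, also called $t$, carrying an independent key $\kappa_t$ with strength $4B\varepsilon$. The model $(t,\kappa)$ has

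- loss $z_l+t_l$ on group $l$;
- loss $a(t)$ on each key task $t'\ne t$;
- loss $a(t)+B\varepsilon-\sigma\chi_\kappa(x)/4$ on key task $t$;
- loss zero on all remaining tasks.

These losses lie in $[0,1]$ when $B\varepsilon\le0.1$. The model $(t,\kappa_t)$ has risk $a(t)$ on every key task. Denote its risk vector by $x^t$.

*Recovering the keys.* Let

$$h_t(z)=P_t(z)+\Big(\frac{z}{a(t)+\varepsilon}\Big)^p.$$

This polynomial has $q+1$ nonnegative terms. Choose the integer $p>q$ so large that, for every $t\in\mathcal T$, the last term is at most $\varepsilon/m$ at $z=a(t)$ and exceeds $2qm+1$ at $z=a(t)+2\varepsilon$.

Suppose that $\pi$ is $(h_t,\varepsilon)$-optimal, and let $y=R(\pi)$. Comparison with $x^t$ in (1) gives

$$y_t\le a(t)+3\varepsilon,\qquad\sum_iP_t(y_i)\le\sum_iP_t(x_i^t)+3qm\varepsilon.$$

Let $\bar t$ and $\bar a$ be the means of $t'$ and $a(t')$ when $(t',\kappa)\sim\pi$. Let $\omega$ be the weight of the models $(t,\kappa)$ with $\kappa\ne\kappa_t$. The first inequality becomes

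$$\bar a-a(t)+B\varepsilon\omega\le3\varepsilon.\tag{9}$$

Every key task has risk at least $\bar a$. Put $\lambda=JP_t'(a(t))/s\le1/2$. By convexity of $P_t$, the second inequality implies

$$\langle g-t,\bar t-t\rangle+\lambda(\bar a-a(t))\le12q^2\varepsilon.\tag{10}$$

Add $1-\lambda$ times (9) to (10) and use (8). This gives

$$\mathbb E_\pi\|t'-t\|_2^2/2+B\varepsilon\omega/2\le15q^2\varepsilon.$$

The left side is at least $B\varepsilon(1-\pi(t,\kappa_t))/2$, so $\pi(t,\kappa_t)\ge1/2$.

A learner that serves all the polynomials $h_t$ therefore identifies all $J$ keys in the sense of Lemma 5. The bound for separate keys gives $N\ge cJd/(4B\varepsilon)^2$, which proves the theorem. $\Box$
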